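\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\begin{document}

\title[Closest Gaussian mixtures]{Closest Gaussian mixtures: an elementary proof via couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a probability measure on $\R^d$ with an exponential moment and a compact set $S$ of Gaussian parameters, Lasserre proved that (i) a $W_2$-closest Gaussian mixture with parameters in $S$ exists and solves a generalized moment problem, and (ii) if $S$ is basic semi-algebraic, a hierarchy of semidefinite relaxations of this problem converges. We give a short proof of both statements, under the same hypotheses and in every dimension. The original argument uses Nussbaum's multivariate Carleman theorem, Putinar's Positivstellensatz and a growth estimate for Gaussian moments. We replace all three with one observation. A linear functional which is nonnegative on squares, and whose two marginals are measures with an exponential moment, induces a positive bilinear form on their $L^2$ spaces; on indicators of orthants, this form is the distribution function of a representing measure. The only result quoted from the theory of moments is Hamburger's theorem in one variable.
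\end{abstract}

\maketitle

\section{Introduction}

Fitting a Gaussian mixture to a given distribution is a basic task in statistics. Moments are well suited to it, since those of a Gaussian depend polynomially on its parameters. For example, Wu and Yang \cite{WY} use moments and semidefinite programming to estimate finite univariate mixtures with a common variance. Moments also appear in optimal transport. In \cite{ACEL} the marginal constraints are replaced with finitely many moment constraints, and in \cite{MN} transport problems on compact sets are solved by the Moment-SOS hierarchy.

Lasserre \cite{L24} combined the two subjects. He wrote the search for the Gaussian mixture closest to a given measure as a transport problem with one unknown marginal, and proved that its semidefinite relaxations converge. The scheme was extended in \cite{DLM} to other parametric families and to the total variation distance, again in the framework of the multivariate Carleman condition.

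The difficulty in the convergence proof is that the relaxations only produce linear functionals which are nonnegative on squares. In two or more variables such a functional need not come from a measure \cite{BCJ}. In this paper we show that, for the problem at hand, the missing measures can be written down through their distribution functions.

\subsection*{Statement of the problem and contribution}
We state the results on the real line first, and on $\R^d$ in Section \ref{sec-multi}. A single proof covers both cases.

\paragraph{Statement of the problem}
Let $\mu$ be a probability measure on $\R$, with moments $\mu_j$, such that
\begin{equation}
\label{exp}
\int e^{c|x|}\,\dd\mu(x)<\infty\quad\mbox{for some }c>0.
\end{equation}
Let $S\subset\R\times[0,\infty)$ be nonempty and compact, and write $\Prob(X)$ for the set of Borel probability measures on $X$. For $\theta=(m,\sigma)\in S$ put $Y_\theta:=m+\sigma Z$, where $Z$ is a standard Gaussian variable. The \emph{mixture} $\nu_\phi$ with mixing measure $\phi\in\Prob(S)$ is the law of $Y_\theta$ when $\theta$ has law $\phi$ and is independent of $Z$. Minimizing $W_2(\mu,\nu_\phi)^2$ over $\phi$ means solving
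\begin{equation}
\label{OT}
\tau=\inf_{\lambda\in\Prob(\R^2),\ \phi\in\Prob(S)}\Big\{\int(x-y)^2\,\dd\lambda:\ \lambda_x=\mu,\ \lambda_y=\nu_\phi\Big\},
\end{equation}
where $\lambda_x,\lambda_y$ are the marginals of $\lambda$. By the binomial formula, $p_j(\theta):=\E\,Y_\theta^j$ is a polynomial of degree at most $j$. The moment formulation of \eqref{OT}, with the same unknowns, is
\begin{equation}
\label{GMP}
\inf_{\lambda,\phi}\Big\{\int(x-y)^2\,\dd\lambda:\ \int x^j\dd\lambda=\mu_j,\ \int y^j\dd\lambda=\int p_j\,\dd\phi,\ \ \forall j\in\N\Big\}.
\end{equation}

\paragraph{Contribution}
We reprove the main result of \cite{L24}, namely its Theorems 3.1 and 3.5 and their multivariate versions. The statements are Lasserre's, up to one necessary correction (Remark \ref{rem-diag}); our contribution is the proof.

I. Problems \eqref{OT} and \eqref{GMP} are equivalent and have an optimal solution (Theorem \ref{th-OT}). In \cite{L24} the optimal plan is rebuilt from a limit of moment sequences by Nussbaum's theorem. This is unnecessary: the two feasible sets coincide, and the usual tightness argument of optimal transport \cite[Theorem 4.1]{Villani} applies.

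II. The semidefinite relaxations converge, and every accumulation point of their solutions is the moment sequence of an optimal pair (Theorem \ref{th-SDP}). This is where the real simplification lies. In \cite{L24} the mixing measure comes from Putinar's Positivstellensatz \cite{Putinar}. The plan comes from Nussbaum's theorem \cite{Nussbaum}, whose hypothesis is checked by computing and estimating the polynomials $p_{2j}$. Here both measures come from Proposition \ref{prop-coupling}, applied first to the variables $(m,\sigma)$ and then to $(x,y)$. Its proof takes three short paragraphs. We need no Positivstellensatz, no spectral theory, no Carleman series and no formula for the $p_j$. Apart from Hamburger's theorem, only textbook analysis is quoted.

III. The same proof gives the multivariate statements (Theorem \ref{th-multi}), which are sketched in \cite{L24}.

The closest earlier work on the method concerns the multivariate moment problem. As a statement, Proposition \ref{prop-coupling} is a special case of Nussbaum's theorem. That density of polynomials in $L^4$ of the marginals yields a representing measure is due to Christensen and to Schm\"udgen \cite{S91}; see \cite[Theorem 0.4]{M2}. The proofs in \cite{Nussbaum,S91} use commuting unbounded self-adjoint operators. Marshall \cite{M1,M2} avoids operators: he extends the functional to a ring of rational functions and invokes a representation theorem for that ring. He too combines $L^4$-approximation with the Cauchy--Schwarz inequality. In our setting \emph{both} marginals have an exponential moment, so the functional can be evaluated directly on indicators of boxes. What remains is the classical passage from a positive bimeasure to a measure \cite[Chapter 2]{BCR}. Finally, locating the support of a measure by testing against squares goes back to \cite[Theorem 2.2]{L13}, and Henrion \cite{Henrion} uses $L^2$-density of sums of squares to dispense with a Positivstellensatz for a different, regularized, hierarchy.

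\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
For $z=(z_1,\ldots,z_k)$, let $\R[z]_n$ be the space of real polynomials of degree at most $n$. A finite signed measure $\eta$ on $\R^k$ is \emph{light-tailed} if $\int e^{c\|z\|}\,\dd|\eta|<\infty$ for some $c>0$. A probability measure is \emph{determinate} if it is the only positive measure with its moments. A \emph{coupling} of two probability measures is a probability measure on the product space having them as marginals. Since $e^{c\|(x,y)\|}\le e^{2c\|x\|}+e^{2c\|y\|}$, a coupling of light-tailed measures is light-tailed.

Mixtures are light-tailed, uniformly in $\phi$. Indeed, as $S$ is compact, there is a constant $C$ with $\|Y_\theta\|\le C(1+\|Z\|)$ for all $\theta\in S$, and so
\begin{equation}
\label{tail}
\int e^{\|y\|}\,\dd\nu_\phi\ \le\ \E\,e^{C(1+\|Z\|)}\ <\ \infty,\qquad\forall\phi\in\Prob(S).
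\end{equation}

\paragraph{Functionals, moment and localizing matrices}
We identify a linear functional $\Lambda$ on $\R[z]$, or on $\R[z]_{2n}$, with the sequence of its \emph{entries} $\Lambda(z^\alpha)$. The matrix of the quadratic form $h\mapsto\Lambda(uh^2)$ on $\R[z]_r$ is denoted $\M_r(u\cdot\Lambda)$, or $\M_r(\Lambda)$ if $u=1$. Thus
\[
\M_r(u\cdot\Lambda)\succeq0\quad\Longleftrightarrow\quad\Lambda(uh^2)\ge0,\quad\forall h\in\R[z]_r.
\]
A positive measure $\rho$ \emph{represents} $\Lambda$ if $\Lambda(p)=\int p\,\dd\rho$ for all $p$.

\begin{thm}[Hamburger; see {\cite[Theorem 3.8]{Sbook}}]
\label{th-Ham}
Let $t$ be a single variable. A linear functional $\Lambda$ on $\R[t]$ with $\Lambda(1)=1$ and $\Lambda(h^2)\ge0$ for all $h$ is represented by a probability measure on $\R$.
\end{thm}

\subsection{Intermediate results}
The first lemma is classical; see \cite{deJeu} for more general versions.

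\begin{lemma}
\label{lem-light}
Let $\rho\in\Prob(\R^k)$ be light-tailed. Then:

(a) $\rho$ is determinate.

(b) Every nonnegative $f\in L^2(\rho)$ is a limit in $L^2(\rho)$ of squares of polynomials. In particular, polynomials are dense in $L^2(\rho)$.
\end{lemma}

\begin{proof}
A light-tailed signed measure $\eta$ whose moments all vanish is zero. Indeed, for a unit vector $\xi$, the function $w\mapsto\int e^{\mathrm{i}w\langle\xi,z\rangle}\dd\eta$ is holomorphic in a strip $|\mathrm{Im}\,w|<c$, and all its derivatives vanish at $0$. Hence the Fourier transform of $\eta$ is identically zero.

(a) The function $\cosh(c\|z\|)$ is a series of nonnegative polynomials, so its integral depends only on the moments. A positive measure $\rho'$ with the same moments as $\rho$ is therefore light-tailed, and we take $\eta=\rho-\rho'$.

(b) If $g\in L^{4/3}(\rho)$ annihilates all polynomials, then $\eta=g\rho$ is light-tailed by H\"older's inequality, and so $g=0$. By Hahn--Banach, polynomials are dense in $L^4(\rho)$. Choose polynomials $h_n\to\sqrt f$ in $L^4(\rho)$. Then
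\[
\|h_n^2-f\|_2\le\|h_n-\sqrt f\|_4\,\|h_n+\sqrt f\|_4\to0.\qedhere
\]
\end{proof}

Next comes the key step.

\begin{proposition}
\label{prop-coupling}
Let $x=(x_1,\ldots,x_k)$, $y=(y_1,\ldots,y_\ell)$, and let $\Lambda$ be a linear functional on $\R[x,y]$ which is nonnegative on squares. Suppose that its restrictions to $\R[x]$ and $\R[y]$ are represented by light-tailed probability measures $\rho$ and $\rho'$. Then $\Lambda$ is represented by a coupling of $\rho$ and $\rho'$. This coupling is light-tailed, hence determinate.
\end{proposition}

\begin{proof}
For $p\in\R[x]$ and $q\in\R[y]$, the Cauchy--Schwarz inequality for $\Lambda$ gives
\[
|\Lambda(pq)|\le\Lambda(p^2)^{1/2}\Lambda(q^2)^{1/2}=\|p\|_{L^2(\rho)}\,\|q\|_{L^2(\rho')}.
\]
By Lemma \ref{lem-light}(b), $(p,q)\mapsto\Lambda(pq)$ thus extends to a bounded bilinear form $B$ on $L^2(\rho)\times L^2(\rho')$, with $B(f,1)=\int f\,\dd\rho$ and $B(1,g)=\int g\,\dd\rho'$. Since $B(p^2,q^2)=\Lambda((pq)^2)\ge0$, the same lemma shows that
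\[
B(f,g)\ge0\quad\mbox{whenever }f\ge0\mbox{ and }g\ge0.
\]

With inequalities between vectors read coordinatewise, define
\[
F(a,b):=B(\one_{\{x\le a\}},\one_{\{y\le b\}}),\qquad(a,b)\in\R^k\times\R^\ell.
\]
By bilinearity, the increment of $F$ over a half-open box $I\times J$ (the alternating sum over its vertices) is $B(\one_I,\one_J)\ge0$. By dominated convergence and continuity of $B$, the function $F$ is continuous from above, tends to $0$ when one coordinate tends to $-\infty$, and tends to $B(1,1)=1$ when all tend to $+\infty$. So $F$ is the distribution function of a probability measure $\lambda$ \cite[Theorem 12.5 and Section 20]{Bill}. Letting $b$, or $a$, tend to $+\infty$ shows that the marginals of $\lambda$ are $\rho$ and $\rho'$.

Consequently $(f,g)\mapsto\int f(x)g(y)\,\dd\lambda$ is also a bounded bilinear form on $L^2(\rho)\times L^2(\rho')$. It agrees with $B$ on the indicators above, which span dense subspaces, so it equals $B$. In particular $\int x^\alpha y^\beta\,\dd\lambda=\Lambda(x^\alpha y^\beta)$ for all $\alpha,\beta$.
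\end{proof}

We also need a standard bound on entries; compare \cite[Proposition 3.6]{Lbook}.

\begin{lemma}
\label{lem-bound}
If $\M_r(\Lambda)\succeq0$, then $|\Lambda(z^\alpha)|\le\max_{i}\max_{0\le j\le r}\Lambda(z_i^{2j})$ for all $|\alpha|\le2r$.
\end{lemma}

\begin{proof}
For $|\beta|,|\gamma|\le r$, nonnegativity on $(z^\beta\pm z^\gamma)^2$ gives
\begin{equation}
\label{mid}
2\,|\Lambda(z^{\beta+\gamma})|\le\Lambda(z^{2\beta})+\Lambda(z^{2\gamma}).
\end{equation}
So it suffices to show that, for each $j\le r$, the maximum of $\Lambda(z^{2\gamma})$ over $|\gamma|=j$ is attained at a power of one variable. Let $\gamma$ be the lexicographically largest maximizer. If $\gamma_i,\gamma_l>0$ with $i<l$, then \eqref{mid} applied to $\gamma\pm(e_i-e_l)$ shows that $\gamma+e_i-e_l$ is a maximizer too, a contradiction.
\end{proof}

\section{Main result}
\label{sec-main}

\subsection{The transport problem and its moment formulation}
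Let $\mu_\Delta$ be the image of $\mu$ under $x\mapsto(x,x)$.

\begin{thm}[{\cite[Theorem 3.1]{L24}}]
\label{th-OT}
Let $S$ be nonempty and compact, and let $\mu$ satisfy \eqref{exp}.

(i) Problems \eqref{OT} and \eqref{GMP} have the same feasible pairs, and their common infimum is attained. For every feasible pair $(\lambda,\phi)$, the measures $\lambda$ and $\nu_\phi$ are determinate.

(ii) Let $(\lambda^*,\phi^*)$ be optimal. Then $\tau=0$ if and only if $\lambda^*=\mu_\Delta$ and $\mu=\nu_{\phi^*}$. This happens exactly when $\mu=\nu_\phi$ for some $\phi\in\Prob(S)$.
\end{thm}

The proof is in Section \ref{proof-OT}.

\begin{remark}
\label{rem-diag}
In \cite{L24}, part (ii) is printed with $\mu\otimes\mu$ in place of $\mu_\Delta$. This cannot be the product measure, whose cost is twice the variance of $\mu$. The proof given there shows that the plan lies on the diagonal, so $\mu_\Delta$ is what is meant.
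\end{remark}

\subsection{The semidefinite hierarchy}
Suppose now, as in \cite{L24}, that
\begin{equation}
\label{defS}
S=\{\theta:\ u_j(\theta)\ge0,\ j=0,\ldots,s\},\qquad u_0=1,\quad u_1=R^2-\|\theta\|^2,
\end{equation}
for polynomials $u_j$ and some $R>0$. Put $d_j:=\lceil\deg(u_j)/2\rceil$ and $n_0:=\max_jd_j$. For $n\ge n_0$, the relaxation of order $n$ is the semidefinite program
\begin{equation}
\label{SDP}
\begin{aligned}
\tau_n=\inf_{\blambda,\bphi}\big\{\blambda((x-y)^2):\ &\blambda(x^j)=\mu_j,\ \ \blambda(y^j)=\bphi(p_j),\ \ 0\le j\le2n;\\
&\M_n(\blambda)\succeq0;\ \ \M_{n-d_j}(u_j\cdot\bphi)\succeq0,\ \ 0\le j\le s\big\},
\end{aligned}
\end{equation}
where $\blambda$ and $\bphi$ are linear functionals on $\R[x,y]_{2n}$ and $\R[\theta]_{2n}$. Limits of functionals are taken entry by entry, each entry being defined for all large $n$.

\begin{thm}[{\cite[Theorem 3.5]{L24}}]
\label{th-SDP}
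Under the hypotheses of Theorem \ref{th-OT}, let $S$ be given by \eqref{defS}.

(i) For every $n\ge n_0$, \eqref{SDP} is a relaxation of \eqref{GMP} and has an optimal solution $(\blambda^{(n)},\bphi^{(n)})$. Moreover $0\le\tau_n\le\tau_{n+1}\le\tau$.

(ii) Every such sequence of optimal solutions has an accumulation point. Each accumulation point $(\blambda^*,\bphi^*)$ is represented by determinate measures $\lambda^*\in\Prob(\R^2)$ and $\phi^*\in\Prob(S)$, which form an optimal solution of \eqref{OT} and \eqref{GMP}. Finally,
\[
\tau_n\uparrow\tau=W_2(\mu,\nu_{\phi^*})^2\quad\mbox{as }n\to\infty.
\]
\end{thm}

The proof is in Section \ref{proof-SDP}.

\subsection{Recognizing a mixture}
\begin{coro}
\label{cor}
In the setting of Theorem \ref{th-SDP}, if $\mu=\nu_\phi$ for some $\phi\in\Prob(S)$, then $\tau_n=0$ for all $n\ge n_0$. Otherwise $\tau_n>0$ for all large $n$.
\end{coro}

\begin{proof}
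By Theorem \ref{th-OT}(ii), $\tau=0$ in the first case and $\tau>0$ in the second. Now use $0\le\tau_n\uparrow\tau$.
\end{proof}

The source \cite{L24} also discusses the dual programs, and the extraction of atoms under a rank condition. These rest on semidefinite duality and on the flat extension theorem, and we do not revisit them.

\section{The multivariate case}
\label{sec-multi}

Let $\mu\in\Prob(\R^d)$ satisfy $\max_i\int e^{c|x_i|}\dd\mu<\infty$ for some $c>0$. Then $\mu$ is light-tailed, because $e^{c\|x\|/d}\le\sum_ie^{c|x_i|}$. Let $S$ be a nonempty compact set of pairs $\theta=(m,\Sigma)$, with $m\in\R^d$ and $\Sigma$ a positive semidefinite $d\times d$ matrix. We view $\theta$ as a point of $\R^k$, $k=d+d(d+1)/2$.

Put $Y_\theta:=m+\Sigma^{1/2}Z$, with $Z$ standard Gaussian in $\R^d$, and define $\nu_\phi$ as before. The map $\theta\mapsto(m,\Sigma^{1/2})$ is continuous, hence bounded on $S$, so \eqref{tail} still holds. For $\alpha\in\N^d$, the moment
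\[
p_\alpha(\theta):=\E\,Y_\theta^\alpha=\partial_t^\alpha\exp\big(\langle t,m\rangle+\langle t,\Sigma t\rangle/2\big)\big|_{t=0}
\]
is a polynomial in $\theta$ of degree at most $|\alpha|$. Problems \eqref{OT}, \eqref{GMP} and \eqref{SDP} are now read with $x,y\in\R^d$, with the cost $\|x-y\|^2$, and with moment constraints indexed by $\alpha\in\N^d$ (by $|\alpha|\le2n$ in \eqref{SDP}).

\begin{thm}
\label{th-multi}
In this setting Theorem \ref{th-OT} holds. If $S$ is given by \eqref{defS}, then Theorem \ref{th-SDP}, with $\lambda^*\in\Prob(\R^{2d})$, and Corollary \ref{cor} hold as well.
\end{thm}

This covers the existence and convergence statements of \cite[Section 4]{L24}. The conditions imposed there, that $S$ has nonempty interior and that the covariances are positive definite, are not needed. No separate proof is required, as Section \ref{appendix} is written for arbitrary $d$.

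\section{Conclusion}

The two unknown measures in the closest mixture problem arise from the same construction. The mixing measure is a coupling of one-dimensional measures, and the plan is a coupling of $\mu$ with the resulting mixture. Because the mixing measure is built first, the mixture is already a genuine measure when its tails are needed, and no growth estimate on the pseudo-moments of $y$ is required. The only approximation in the argument is that of nonnegative functions by squares. It would be interesting to see what rate for $\tau-\tau_n$ a quantitative form of that step would give.

\section{Appendix}
\label{appendix}

Throughout, $x,y\in\R^d$ and $\theta\in\R^k$. For the statements of Section \ref{sec-main}, read $d=1$, $k=2$ and $\theta=(m,\sigma)$.

\subsection{Proof of Theorem \ref{th-OT}}
\label{proof-OT}
\begin{proof}
(i) The constraints of \eqref{GMP} say that $\lambda_x$ and $\lambda_y$ have the same moments as $\mu$ and $\nu_\phi$. These two measures are light-tailed, hence determinate by Lemma \ref{lem-light}(a). So \eqref{OT} and \eqref{GMP} have the same feasible pairs. Every feasible $\lambda$ is a coupling of light-tailed measures, so it is determinate and has finite cost.

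Feasible pairs exist, for instance $(\mu\otimes\nu_\phi,\phi)$. A minimizing sequence $(\lambda_n,\phi_n)$ is tight, by \eqref{tail} and compactness of $S$, so we may assume that it converges weakly to some $(\lambda^*,\phi^*)$. For bounded continuous $f$, the map $\theta\mapsto\E f(Y_\theta)$ is continuous on $S$. Hence $\nu_{\phi_n}\to\nu_{\phi^*}$ weakly, and $(\lambda^*,\phi^*)$ is feasible. As the cost is continuous and nonnegative,
\[
\int\|x-y\|^2\dd\lambda^*\le\liminf_n\int\|x-y\|^2\dd\lambda_n=\tau.
\]

(ii) If $\tau=0$, then $x=y$ holds $\lambda^*$-almost everywhere, so $\lambda^*=\mu_\Delta$ and $\nu_{\phi^*}=\lambda^*_y=\mu$. Conversely, if $\mu=\nu_\phi$ for some $\phi\in\Prob(S)$, then $(\mu_\Delta,\phi)$ is feasible with cost $0$.
\end{proof}

\subsection{Proof of Theorem \ref{th-SDP}}
\label{proof-SDP}
\begin{proof}
(i) Truncating the moments of a feasible pair of \eqref{GMP}, or a feasible point of order $n+1$, gives a feasible point of \eqref{SDP} with the same cost. The cost is a sum of squares, so $0\le\tau_n\le\tau_{n+1}\le\tau$.

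Let $(\blambda,\bphi)$ be feasible at order $n$. Then $\bphi(1)=\blambda(1)=1$, and for $j<n$,
\[
R^2\bphi(\theta_i^{2j})-\bphi(\theta_i^{2j+2})=\bphi(u_1\theta_i^{2j})+\sum_{l\ne i}\bphi\big((\theta_l\theta_i^j)^2\big)\ge0.
\]
Hence
\begin{equation}
\label{ball}
\bphi(\theta_i^{2j})\le R^{2j},\qquad 1\le i\le k,\quad 0\le j\le n.
\end{equation}
Fix $r\le n$. By Lemma \ref{lem-bound}, the entries of $\bphi$ of degree at most $2r$ are bounded by $\max(1,R^{2r})$. For $j\le r$, the number $\blambda(y_i^{2j})$ is a fixed linear combination of these entries, and $\blambda(x_i^{2j})$ is a moment of $\mu$. By Lemma \ref{lem-bound} again, all entries of $(\blambda,\bphi)$ of degree at most $2r$ are bounded by a constant $C_r$ independent of $n$. Taking $r=n$, the closed nonempty feasible set of \eqref{SDP} is compact, so the infimum is attained.

(ii) The bounds $C_r$ and a diagonal extraction give an accumulation point. Let $(\blambda^*,\bphi^*)$ be any accumulation point. Each of the conditions
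\[
\blambda(x^\alpha)=\mu_\alpha,\quad\blambda(y^\alpha)=\bphi(p_\alpha),\quad\blambda(h^2)\ge0,\quad\bphi(u_jh^2)\ge0,
\]
and \eqref{ball}, involves finitely many entries and holds at all large orders. So $(\blambda^*,\bphi^*)$ satisfies all of them, with no restriction on degrees.

\emph{The mixing measure.} By Theorem \ref{th-Ham}, the restriction of $\bphi^*$ to $\R[\theta_i]$ is represented by some $\rho_i\in\Prob(\R)$. It is light-tailed, since \eqref{ball} gives $\int\cosh t\,\dd\rho_i\le\cosh R$. Apply Proposition \ref{prop-coupling} $k-1$ times, adjoining one variable at a time. This gives a light-tailed, hence determinate, $\phi^*\in\Prob(\R^k)$ which represents $\bphi^*$. In the inequality $\int u_jh^2\,\dd\phi^*\ge0$, let $h^2\to\one_{\{u_j<0\}}$ in $L^2(\phi^*)$, as Lemma \ref{lem-light}(b) allows. We get $\int_{\{u_j<0\}}u_j\,\dd\phi^*\ge0$, so $\phi^*(\{u_j<0\})=0$ for every $j$. Thus $\phi^*\in\Prob(S)$.

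\emph{The plan.} Now $\blambda^*(y^\alpha)=\int p_\alpha\,\dd\phi^*=\int y^\alpha\,\dd\nu_{\phi^*}$. So the restrictions of $\blambda^*$ to $\R[x]$ and $\R[y]$ are represented by the light-tailed measures $\mu$ and $\nu_{\phi^*}$. By Proposition \ref{prop-coupling}, $\blambda^*$ is represented by a determinate coupling $\lambda^*$ of these two measures. The pair $(\lambda^*,\phi^*)$ is feasible for \eqref{OT} and $(\tau_n)$ is monotone, whence
\[
\tau\le W_2(\mu,\nu_{\phi^*})^2\le\int\|x-y\|^2\dd\lambda^*=\blambda^*(\|x-y\|^2)=\lim_{n\to\infty}\tau_n\le\tau.
\]
Equality holds throughout, so $(\lambda^*,\phi^*)$ is optimal for \eqref{OT}, and for \eqref{GMP} by Theorem \ref{th-OT}(i).
\end{proof}

\end{document}
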